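\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}.}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\te}{\tilde e}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Neural Collapse on Orthogonally Separable Data:\\ A Short Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

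\begin{document}
\maketitle

\begin{abstract}
A theorem of Min, Zhu and Vidal describes the Neural Collapse (NC) reached by gradient flow on a two-layer ReLU network when the data are orthogonally separable. We give a short, direct proof. A single argument, valid for the exponential, logistic and multi-class cross-entropy losses, shows that the weights converge in direction and computes the limit. It uses no KKT conditions and no general theorem on directional convergence. For two classes we obtain the full statement, at any initialization scale. For more classes we show by counterexample that the published condition on the initialization is insufficient. We prove the full conclusion on the entire regions of attraction inside which that condition was meant to lie, and in particular under the published condition once one of its three inequalities is corrected.
\end{abstract}

\section{Introduction}
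The last layer of a trained classifier often has a simple geometry, known as \emph{Neural Collapse} (NC)~\cite{papyan}: features of one class cluster together, different classes are well separated, and the classifier mirrors the class means. Much of the theory treats the features as free variables~\cite{mixon,zhu}. Min, Zhu and Vidal~\cite{mzv} instead follow gradient flow (GF) on a two-layer ReLU network with orthogonally separable data, and identify the limiting features and classifier exactly.

The known routes to their theorem pass through the general theory of implicit bias. For two classes, the proof in~\cite{mzv} combines an analysis of early alignment~\cite{phuong,mmv} with results on linear networks~\cite{jt19} and on margin maximization~\cite{lyuli}. The most economical alternative that we know is that of Englert and Lazi\'c~\cite{englert}, who already dispense with small initialization. They show that the loss becomes small, and then invoke convergence in direction~\cite{jt20}, the KKT property of the limit~\cite{lyuli}, and a classification of KKT points~\cite{lyu21}. The first of these rests on Kurdyka--\L{}ojasiewicz inequalities in o-minimal structures and is stated for binary losses. For more classes, \cite{mzv} develops separate transient and asymptotic analyses, and still imports the existence of the limit and its KKT property.

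\myparagraph{Paper contributions} We replace all of these tools by the positivity that is built into the data.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item In Section~\ref{sec:binary} we prove the binary case. The main step, Proposition~\ref{prop:limit}, gives the limit of the weights divided by $\sqrt{\log t}$. It rests on one scalar differential inequality and on the fact that a linear system with nonnegative coefficients preserves order.
\item In Section~\ref{sec:multi} we apply the same proposition to the multi-class case. All that remains is to bring each neuron into an open cone that GF never leaves.
\item In Section~\ref{sec:counter} we show that the multi-class statement is false under the semi-local initialization as printed in~\cite[Assumption~4]{mzv}. This is the reason for the one place where our hypotheses do not contain the published ones.
\end{enumerate}
The outside facts we use are Clarke's chain rule and textbook properties of differential equations and inclusions. Appendix~\ref{app:related} records the origins of the ideas.

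\myparagraph{Notations} Norms are Euclidean or Frobenius, vector inequalities are entrywise, and $[N]=\{1,\dots,N\}$. For functions of time, $F\lesssim G$ means $F\le CG$ for almost all large $t$, with a constant $C>0$ that may depend on the trajectory. We write $F\asymp G$ if $F\lesssim G\lesssim F$, and $F\sim G$ if $F/G\to1$.

\section{Preliminaries}
\myparagraph{Orthogonally separable data} The inputs $x_1,\dots,x_n\in\R^D\setminus\{0\}$ are split into $K$ nonempty classes $\cI_k$, $k\in\cK$. Their smallest and largest norms are $X_{\min}$ and $X_{\max}$.

\begin{assumption}[Orthogonal separability]\label{as:data}
There are $\mu_s,\mu_d>0$ such that the cosine between two inputs is at least $\mu_s$ within a class and at most $-\mu_d$ across classes.
\end{assumption}

Put $\mu=\min\{\mu_s,\mu_d\}$. Let $\gamma_k=\max_{\|u\|=1}\min_{i\in\cI_k}\ip{x_i}{u}$, with maximizer $u_k$. Then
\begin{equation}\label{eq:hull}
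\gamma_ku_k\in\conv\{x_i:i\in\cI_k\},\qquad \ip{x_i}{u_k}\ge\gamma_k>0\quad(i\in\cI_k),\qquad \ip{x_i}{u_k}<0\quad(i\notin\cI_k).
\end{equation}
Indeed, the point $z$ of least norm in this hull is nonzero and satisfies $\ip{x_i}{z}\ge\|z\|^2$ on $\cI_k$, while $\min_{i\in\cI_k}\ip{x_i}{u}\le\ip{z}{u}$ for every $u$. Hence $z=\gamma_ku_k$.

\myparagraph{Two-layer ReLU network} The parameters are $\theta=(W,V)$, with columns $w_j\in\R^D$ and $v_j\in\R^{d_y}$ for $j\in[h]$. We call $(w_j,v_j)$ neuron $j$. With $\sigma=\max\{\cdot,0\}$, the feature of $x$ is $\phi_\theta(x)=\sigma(W^\top x)$ and the output is $f(x;\theta)=V\phi_\theta(x)$.

\myparagraph{Gradient flow} Let $\mathcal L(\theta)=\sum_i\ell(y_i,f(x_i;\theta))$. A \emph{solution} is a locally absolutely continuous curve on $[0,\infty)$ with $\dot\theta\in-\partial\mathcal L(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. Solutions need not be unique. Relations involving derivatives are understood to hold almost everywhere.

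\begin{assumption}[Balanced initialization]\label{as:init}
We have $(w_j(0),v_j(0))=\epsilon(w_{j0},v_{j0})$ for a scale $\epsilon>0$ and a fixed shape with $\|w_{j0}\|=\|v_{j0}\|>0$ for all $j$.
\end{assumption}

\section{Main Result: Neural Collapse under GF}
We treat the two settings of~\cite{mzv}.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textbf{Case one: binary classification.} Here $\cK=\{+,-\}$, $d_y=1$, and $y_i=\pm1$ on $\cI_\pm$. The loss is $e^{-y\hat y}$ or $2\log(1+e^{-y\hat y})$. We put $\beta=1$ and $\te_\pm=\pm1$.
\item \textbf{Case two: multi-class classification.} Here $\cK=[K]$, $d_y=K\ge3$, and $y_i$ is the standard basis vector $e_k$ on $\cI_k$. The loss is the cross-entropy $\ell(e_k,\hat y)=\log\sum_le^{\hat y_l-\hat y_k}$. We put $\beta=\sqrt{K/(K-1)}$ and $\te_k=\beta(e_k-\one/K)$, a unit vector.
\end{itemize}

\myparagraph{Main result} Each case needs a condition on the shape, stated in Section~\ref{sec:proof}. Assumption~\ref{as:binary} is a part of the non-degeneracy condition of~\cite{mzv}. Assumption~\ref{as:multi} places the neurons in the regions of attraction of the classes, and the explicit inequalities~\eqref{eq:semilocal} are sufficient for it.

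\begin{theorem}[NC under GF; cf.~{\cite[Theorem~1]{mzv}}]\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:init} hold. In case one, let Assumption~\ref{as:binary} hold and let $\epsilon>0$ be arbitrary. In case two, let Assumption~\ref{as:multi} hold and let $\epsilon$ be sufficiently small. Then for every solution, $\theta(t)/\|\theta(t)\|$ has a limit $\bar\theta=(\bar W,\bar V)$. With $s_k=\big(\gamma_k^{-1}/(2\sum_l\gamma_l^{-1})\big)^{1/2}$, there are unit vectors $\bar\phi_k\in\R^h$, $k\in\cK$, such that:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \textbf{(Intra-class directional collapse)} $\phi_{\bar\theta}(x_i)=\ip{s_ku_k}{x_i}\,\bar\phi_k$ for $i\in\cI_k$.
\item \textbf{(Orthogonal class means)} $\bar\phi_k\ge0$, and $\ip{\bar\phi_k}{\bar\phi_l}=0$ for $k\ne l$.
\item \textbf{(Projected self-duality)} $\bar V=\sum_ks_k\te_k\bar\phi_k^\top$. This equals $s_+\bar\phi_+^\top-s_-\bar\phi_-^\top$ in case one, and $\sqrt{\frac K{K-1}}\,(I-\frac1K\one\one^\top)[s_1\bar\phi_1,\dots,s_K\bar\phi_K]^\top$ in case two.
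\end{enumerate}
\end{theorem}

\section{Detailed Proofs: From Monotonicity to Neural Collapse}\label{sec:proof}
We first write the three losses in one form. Let $\cD_\pm=\{\pm1\}$ (a singleton for each sign) in case one, and $\cD_k=\{e_k-e_l:l\ne k\}$ in case two. These sets behave like the inputs of one class:
\begin{equation}\label{eq:labels}
\beta\te_k\in\conv\cD_k,\qquad \ip{d}{\te_k}=\beta,\qquad \ip{d}{d'}\ge1\qquad(d,d'\in\cD_k).
\end{equation}
For the first relation, note that $\beta\te_k$ is the mean of $\cD_k$. For $i\in\cI_k$ and $d\in\cD_k$, let $z_{id}=\ip{d}{f(x_i;\theta)}$. The negative gradient of the $i$-th loss in the output is $r_i=\sum_{d\in\cD_k}p_{id}\,d$, where for the three losses respectively
\[
p_{id}=e^{-z_{id}},\qquad p_{id}=\frac{2e^{-z_{id}}}{1+e^{-z_{id}}},\qquad p_{id}=\frac{e^{-z_{id}}}{1+\sum_{d'}e^{-z_{id'}}}.
\]
Thus $p_{id}>0$, and $p_{id}\asymp e^{-z_{id}}$ whenever all $z_{id'}$ are bounded below. By the chain rule for Clarke subdifferentials~\cite[Section~2.3]{clarke}, every solution satisfies
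\begin{equation}\label{eq:flow}
\dot w_j=\sum_i\xi_{ij}\ip{r_i}{v_j}x_i,\qquad \dot v_j=\sum_i\sigma(\ip{x_i}{w_j})\,r_i,
\end{equation}
where $\xi_{ij}\in[0,1]$ equals $1$ if $\ip{x_i}{w_j}>0$ and $0$ if $\ip{x_i}{w_j}<0$. It follows that $\ip{w_j}{\dot w_j}=\ip{v_j}{\dot v_j}$, so $\|w_j\|=\|v_j\|$ at all times. In turn $\|\dot v_j\|\le C\|v_j\|$ on bounded time intervals, so $v_j$ never vanishes.

Let $\eta_i^k=1$ for $i\in\cI_k$ and $\eta^k_i=-1$ otherwise. Let $\omega_j=\sum_i\xi_{ij}|\ip{r_i}{v_j}|$, so that $\|\dot w_j\|\le X_{\max}\omega_j$. The following monotonicity is all that we need from the transient phase.

\begin{definition}
Neuron $j$ is \emph{committed} to class $k$ from time $T$ if there is $c>0$ such that, for $t\ge T$,
\begin{equation}\label{eq:commit}
\eta_i^k\ip{x_i}{\dot w_j}\ge c\,\omega_j\quad(i\in[n]),\qquad \ip{d}{v_j}\ge c\,\|v_j\|\quad(d\in\cD_k).
\end{equation}
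\end{definition}

\subsection{Proof in Binary Classification}\label{sec:binary}

\myparagraph{Transient analysis: commitment from the start} With two classes there is no alignment phase to wait for.

\begin{assumption}[Non-degenerate initialization]\label{as:binary}
For each $k\in\{+,-\}$ there are $j\in[h]$ and $i\in\cI_k$ such that $v_{j0}$ has sign $k$ and $\ip{x_i}{w_{j0}}>0$.
\end{assumption}

\begin{lemma}\label{lem:binary}
In case one, if $v_{j0}$ has sign $k$, then neuron $j$ is committed to $k$ from time $0$.
\end{lemma}
\begin{proof}
The scalar $v_j$ keeps its sign. So $\ip{d}{v_j}=|v_j|$ for $d\in\cD_k$, and $\ip{r_{i'}}{v_j}$ has sign $\eta^k_{i'}$. Now use~\eqref{eq:flow} and the bound $\eta_i^k\eta_{i'}^k\ip{x_i}{x_{i'}}\ge\mu X_{\min}^2$, valid for all $i,i'$.
\end{proof}

\myparagraph{Asymptotic analysis: the limit of committed neurons} Lemma~\ref{lem:binary} and Assumption~\ref{as:binary} give the hypotheses of the next proposition with $T=0$. Its proof therefore completes case one of Theorem~\ref{thm:main}.

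\begin{proposition}[Commitment implies NC]\label{prop:limit}
Consider a solution in either case. Suppose that from some time $T$ every neuron is committed to a class, and that each class $k$ has a neuron $j$ committed to it with $\max_{i\in\cI_k}\ip{x_i}{w_j(T)}>0$. Then there are nonnegative unit vectors $\bar\phi_k$ with disjoint supports such that
\begin{equation}\label{eq:limit}
\frac{W(t)}{\sqrt{\log t}}\to\sum_k\frac{u_k\bar\phi_k^\top}{\sqrt{\beta\gamma_k}},\qquad
\frac{V(t)}{\sqrt{\log t}}\to\sum_k\frac{\te_k\bar\phi_k^\top}{\sqrt{\beta\gamma_k}},
\end{equation}
and all conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
\emph{Step 1: unbounded neurons see exactly one class.}
Let $\cN_k$ be the set of unbounded neurons committed to $k$. For $j\in\cN_k$, the path length $\Lambda(t)=\int_T^t\|\dot w_j\|$ tends to infinity. We have $\|w_j\|\lesssim\Lambda$, and integrating~\eqref{eq:commit} gives $\eta_i^k\ip{x_i}{w_j}\gtrsim\Lambda$. Hence
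\begin{equation}\label{eq:size}
\eta_i^k\ip{x_i}{w_j}\asymp\ip{d}{v_j}\asymp\|w_j\|\to\infty\qquad(j\in\cN_k,\ i\in[n],\ d\in\cD_k).
\end{equation}
So these neurons are eventually active on $\cI_k$ and strictly inactive elsewhere, and the sets $\cN_k$ are disjoint.

Fix $k$. Until the end of Step~4, $t$ is large, $i$ ranges over $\cI_k$, and $d$ ranges over $\cD_k$. Define the bilinear form
\[
Q(x,y)=\sum_{j\in\cN_k}\ip{x}{w_j}\ip{y}{v_j},\qquad\text{and put}\quad q_{id}=Q(x_i,d)\ge0,\quad q=\min_{i,d}q_{id}.
\]
Every neuron outside $\cN_k$ is bounded or inactive on $\cI_k$. Therefore $z_{id}=q_{id}+O(1)$ and
\begin{equation}\label{eq:p}
p_{id}\asymp e^{-q_{id}}.
\end{equation}

The set $\cN_k$ is nonempty. Otherwise $p_{id}\asymp1$. Take $j$ committed to $k$ and $i$ with $\ip{x_i}{w_j(T)}>0$. This inner product never decreases, so $\xi_{ij}=1$ and $\|v_j\|=\|w_j\|\gtrsim1$. Then~\eqref{eq:commit} gives $\ip{x_i}{\dot w_j}\gtrsim\ip{r_i}{v_j}\gtrsim1$, so $j\in\cN_k$, a contradiction.

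\emph{Step 2: the margin $q$ grows like $\log t$.}
All neurons $j\in\cN_k$ solve the same linear system
\begin{equation}\label{eq:linear}
\dot w_j=\sum_{i,d}p_{id}\ip{d}{v_j}\,x_i,\qquad \dot v_j=\sum_{i,d}p_{id}\ip{x_i}{w_j}\,d.
\end{equation}
Let $\zeta_j$ be the vector that lists the numbers $\ip{x_i}{w_j}$ and $\ip{d}{v_j}$. By~\eqref{eq:size}, each entry is $\asymp\|w_j\|$. Since all $\ip{x_i}{x_{i'}}$ and $\ip{d}{d'}$ are positive and $\sum_{i,d}p_{id}\asymp e^{-q}$, each entry has derivative $\asymp e^{-q}\|w_j\|$. With $R=\sum_{j\in\cN_k}\|w_j\|^2$, we get $q_{id}\asymp R$ and $\dot q_{id}\asymp Re^{-q}$. Almost everywhere $\dot q$ equals one of the $\dot q_{id}$, so
\begin{equation}\label{eq:q}
q\asymp R\to\infty,\qquad \dot q\asymp qe^{-q}.
\end{equation}
Thus $\frac{\mathrm d}{\mathrm dt}(e^q/q)\asymp1$. It follows that $e^q/q\asymp t$, and so $q\sim\log t$.

\emph{Step 3: little mass lies off the max-margin directions.}
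Let
\[
E=\sum_{j\in\cN_k}\big(\|w_j\|^2-\ip{u_k}{w_j}^2+\|v_j\|^2-\ip{\te_k}{v_j}^2\big).
\]
From~\eqref{eq:linear},
\[
\tfrac12\dot E=\sum_{i,d}p_{id}\big[\,2q_{id}-\ip{x_i}{u_k}\,Q(u_k,d)-\ip{d}{\te_k}\,Q(x_i,\te_k)\,\big].
\]
By~\eqref{eq:hull} and~\eqref{eq:labels}, $Q(\gamma_ku_k,d)$ and $Q(x_i,\beta\te_k)$ are convex combinations of the numbers $q_{i'd'}$, so both are at least $q\ge0$. Since $\ip{x_i}{u_k}\ge\gamma_k$ and $\ip{d}{\te_k}=\beta$, the bracket is at most $2(q_{id}-q)$. Using~\eqref{eq:p}, the bound $se^{-s}\le1$, and~\eqref{eq:q}, we obtain
\[
\dot E\lesssim e^{-q}\sum_{i,d}(q_{id}-q)\,e^{-(q_{id}-q)}\lesssim e^{-q}\lesssim\dot q/q.
\]
Hence $E=O(\log q)=o(R)$.

\emph{Step 4: the relative sizes of the neurons converge.}
By~\eqref{eq:linear}, $\dot\zeta_j=A(t)\zeta_j$, where $A(t)$ is continuous, has nonnegative entries, and is the same for all $j\in\cN_k$. Such a system preserves the nonnegative orthant, as Picard iteration shows. So an inequality $\zeta_j\ge\rho\,\zeta_{j'}$ with constant $\rho$, once true, stays true. In other words, for $j,j'\in\cN_k$ the smallest ratio of entries
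\[
\rho_{jj'}(t)=\min_a\,[\zeta_j(t)]_a/[\zeta_{j'}(t)]_a>0
\]
is nondecreasing. The same holds for $\rho_{j'j}$, and $\rho_{jj'}\rho_{j'j}\le1$. Hence $\rho_{jj'}$ has a finite positive limit.

By~\eqref{eq:size}, the norms of the neurons in $\cN_k$ are therefore comparable, so $E=o(\|w_j\|^2)$ for each of them. The inner products $\ip{u_k}{w_j}$ and $\ip{\te_k}{v_j}$ are positive by~\eqref{eq:hull}, \eqref{eq:labels} and~\eqref{eq:size}. Consequently
\[
w_j/\|w_j\|\to u_k,\qquad v_j/\|v_j\|\to\te_k\qquad(j\in\cN_k).
\]
This has two consequences. First, $\|w_j\|/\|w_{j'}\|\sim\rho_{jj'}$ converges, so $[\bar\phi_k]_j:=\lim\|w_j\|/\sqrt R$ exists for $j\in\cN_k$. With its other entries set to zero, $\bar\phi_k$ is a nonnegative unit vector. Second, $q/R\to\min_{i,d}\ip{x_i}{u_k}\ip{d}{\te_k}=\beta\gamma_k$, so $R\sim(\log t)/(\beta\gamma_k)$. As the neurons outside $\bigcup_k\cN_k$ are bounded, \eqref{eq:limit} follows.

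Finally, the limit in~\eqref{eq:limit} has total squared norm $\frac2\beta\sum_l\gamma_l^{-1}$. Normalizing gives $\bar W=\sum_ks_ku_k\bar\phi_k^\top$ and $\bar V=\sum_ks_k\te_k\bar\phi_k^\top$. Items 2 and 3 of the theorem are immediate, and item 1 follows from the signs in~\eqref{eq:hull}.
\end{proof}

\subsection{Proof in Multi-class Classification}\label{sec:multi}

\myparagraph{A trapping cone} For $k\in[K]$, consider the open cone
\[
\cC_k=\Big\{(w,v):\ \max_{i\in\cI_k}\ip{x_i}{w}>0,\quad \max_{i\notin\cI_k}\ip{x_i}{w}<0,\quad \min_{d\in\cD_k}\ip{d}{v}>0\Big\}.
\]

\begin{lemma}\label{lem:trap}
A neuron that lies in $\cC_k$ at time $T$ stays in $\cC_k$ and is committed to $k$ from time $T$.
\end{lemma}
\begin{proof}
Inside $\cC_k$, only indices $i\in\cI_k$ contribute to~\eqref{eq:flow}, and they have $\ip{r_i}{v_j}>0$. This gives the first inequality of~\eqref{eq:commit} with $c=\mu X_{\min}^2$. Also $\dot v_j$ is a nonnegative combination of elements of $\cD_k$, which have norm $\sqrt2$, so $\ip{d}{\dot v_j}\ge\|\dot v_j\|/\sqrt2$ by~\eqref{eq:labels}. None of the three quantities defining $\cC_k$ can thus move toward zero, and there is no first exit time. Integrating the last bound from $\ip{d}{v_j(T)}>0$ gives the second inequality of~\eqref{eq:commit}.
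\end{proof}

\myparagraph{Weight alignment at small scale} Let $a_l(w)=\sum_{i\in\cI_l}\sigma(\ip{x_i}{w})$ and $b_l(v)=\ip{\te_l}{v}$. At zero output, $r_i=\te_l/\beta$ for $i\in\cI_l$. Substituting this in~\eqref{eq:flow} gives the \emph{alignment flow} of a single neuron,
\begin{equation}\label{eq:align}
\beta\dot w=\sum_lb_l(v)\sum_{i\in\cI_l}\xi_ix_i,\qquad \beta\dot v=\sum_la_l(w)\,\te_l,\qquad \xi_i\in\partial\sigma(\ip{x_i}{w}).
\end{equation}
Let $\cR_k$ be the set of starting points from which every solution of~\eqref{eq:align} meets $\cC_k$. It depends only on the data. The attractor of class $k$ in~\cite{mzv} is the pair of directions of $\sum_{i\in\cI_k}x_i$ and $\te_k$. This pair lies in the open cone $\cC_k$, so $\cR_k$ contains its whole region of attraction.

\begin{assumption}[Attracted initialization]\label{as:multi}
Every $(w_{j0},v_{j0})$ lies in some $\cR_k$, and every $\cR_k$ contains some $(w_{j0},v_{j0})$.
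\end{assumption}

\begin{lemma}\label{lem:small}
If $(w_{j0},v_{j0})\in\cR_k$ and $\epsilon$ is sufficiently small, then neuron $j$ meets $\cC_k$ along every GF solution.
\end{lemma}
\begin{proof}
We use the closure theorem for differential inclusions~\cite[\S7]{filippov}: if $F$ is upper semicontinuous with nonempty compact convex values, and absolutely continuous curves $z_m$ converge uniformly to $z$ on a compact interval with $\operatorname{ess\,sup}\operatorname{dist}(\dot z_m,F(z_m))\to0$, then $z$ solves $\dot z\in F(z)$. The right side of~\eqref{eq:align} is such an $F$.

Suppose that neuron $j$ avoids $\cC_k$ along a sequence of solutions with $\epsilon\to0$. Since $\|r_i\|\le\sqrt2$, we have $\|\dot\theta\|\le C\|\theta\|$ with $C$ depending only on the data. On bounded intervals the curves $\theta/\epsilon$ are therefore uniformly bounded and uniformly Lipschitz, and $r_i=\te_l/\beta+O(\epsilon^2)$ for $i\in\cI_l$. By Arzel\`a--Ascoli and the closure theorem, a subsequence of the curves $(w_j,v_j)/\epsilon$ converges locally uniformly to a solution of~\eqref{eq:align}. This solution starts in $\cR_k$ and avoids the open set $\cC_k$, a contradiction.
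\end{proof}

\myparagraph{Transient analysis: an explicit semi-local condition} Given $(w_0,v_0)$ and $k$, let $m_k$ count the $i\in\cI_k$ with $\ip{x_i}{w_0}>0$. For $l\ne k$, let $m_l$ count the $i\in\cI_l$ with $\ip{x_i}{w_0}\ge0$.

\begin{lemma}[Corrected semi-local initialization]\label{lem:semilocal}
We have $(w_0,v_0)\in\cR_k$ whenever
\begin{equation}\label{eq:semilocal}
\frac{\mu^2X_{\min}^2}{2X_{\max}^2}\,m_k^2>\sum_{l\ne k}m_l^2,\qquad a_k(w_0)>2\sum_{l\ne k}a_l(w_0),\qquad b_k(v_0)\ge\frac{\|v_0\|}{\sqrt2}>0.
\end{equation}
\end{lemma}
\begin{proof}
Take a solution of~\eqref{eq:align}. Let $[0,\tau)$ be the maximal interval on which $a_k>2\sum_{l\ne k}a_l$ and each initially positive $\eta_i^k\ip{x_i}{w}$ stays positive. On this interval $\|\beta\dot v-a_k\te_k\|\le a_k/2$, so $\dot v$ is within $30^\circ$ of $\te_k$. Hence $b_k$ increases, and $v$ stays in the convex cone of vectors within $45^\circ$ of $\te_k$. This gives $\sum_lb_l^2\le\beta^2\|v\|^2\le3b_k^2$, that is, $\sum_{l\ne k}b_l^2\le2b_k^2$. By Cauchy--Schwarz, for every $i\in[n]$,
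\[
\frac{\beta\,\eta_i^k\ip{x_i}{\dot w}}{\|x_i\|}\ \ge\ \mu X_{\min}m_kb_k-X_{\max}\sum_{l\ne k}m_l|b_l|\ \ge\ b_k\Big(\mu X_{\min}m_k-X_{\max}\Big(2\sum_{l\ne k}m_l^2\Big)^{1/2}\Big).
\]
The right side is at least a positive constant. So every $\eta_i^k\ip{x_i}{w}$ increases at least linearly. In particular $a_k$ does not decrease and the other $a_l$ do not increase. Thus $\tau=\infty$, and all $\eta_i^k\ip{x_i}{w}$ are eventually positive. Finally, each $d\in\cD_k$ has cosine $\beta/\sqrt2>\cos45^\circ$ with $\te_k$, so $\ip{d}{v}>0$.
\end{proof}

\myparagraph{Asymptotic analysis} Under Assumption~\ref{as:multi} and for small $\epsilon$, Lemmas~\ref{lem:trap} and~\ref{lem:small} give a time $T$ at which every neuron lies in some $\cC_k$ and every $\cC_k$ contains a neuron. By Lemma~\ref{lem:trap}, Proposition~\ref{prop:limit} applies. This proves case two of Theorem~\ref{thm:main}.\qed

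\begin{remark}\label{rem:cover}
Once such a time $T$ exists, neither the shape nor the scale matters. The transient statements of~\cite{mzv} (Proposition~3 and Lemma~5 there) assert the signs $\eta_i^k\ip{x_i}{w_j}>0$ and an angle of at most $45^\circ$ between $v_j$ and $\te_k$, which put the neuron in $\cC_k$. So our proof covers every trajectory on which those statements are true and each class has a neuron. It also covers, for every $\epsilon>0$, the initialization proposed in~\cite{mzv} along pairs $(x_i,\te_k)$ with $i\in\cI_k$, provided each class is drawn.
\end{remark}

\myparagraph{Limitations of the analysis} Condition~\eqref{eq:semilocal} is sufficient for membership in $\cR_k$, and we do not claim that its constant is sharp. We do not prove case two under the hypotheses printed in~\cite{mzv}, because it is false under them, as we show next.

\section{Counterexamples to the Printed Multi-class Statement}\label{sec:counter}
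For case two, \cite{mzv} assumes $X_{\max}^2/(X_{\min}^2\mu_d\mu_s^2)<2K-3$. It also partitions the neurons among the classes and requires, for a neuron $j$ assigned to class $k$,
\begin{equation}\label{eq:printed}
n_k^2>\sum_{l\ne k}n_l^2,\qquad a_k(w_{j0})>2\sum_{l\ne k}a_l(w_{j0}),\qquad b_k(v_{j0})\ge\Big(1-\frac1{2(K-1)}\Big)\|v_{j0}\|,
\end{equation}
where $n_l$ counts the $i\in\cI_l$ with $\ip{x_i}{w_{j0}}>0$. Lemma~\ref{lem:semilocal} drops the extra condition on the data, keeps the second inequality, and relaxes the third. It strengthens the first in two ways: it counts inputs of other classes that are orthogonal to $w_{j0}$, and it inserts a constant. Parts (a) and (b) below show, respectively, that neither change can simply be omitted.

\begin{proposition}[A class can lose its only neuron]\label{prop:counter}
There are data and shapes with one neuron per class, satisfying Assumptions~\ref{as:data} and~\ref{as:init}, the condition on the data above, and~\eqref{eq:printed}, such that for all small $\epsilon$ we have $\phi_{\theta(t)}(x_i)=0$ for all $i\in\cI_1$ and all large $t$. This happens
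\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item for every $K\ge3$, along some solution;
\item for every $K\ge36$, along every solution, even with all $\ip{x_i}{w_{j0}}\ne0$ and each $v_{k0}$ a positive multiple of $\te_k$.
\end{enumerate}
\end{proposition}

Vanishing features contradict item 1 of the theorem, since $\ip{s_1u_1}{x_i}>0$ on $\cI_1$. In both examples the neuron of class 1 is captured by class 2. In (b), class 2 has fewer inputs but a larger total norm, which the counts in~\eqref{eq:printed} do not detect. The verification is in Appendix~\ref{app:counter} and plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
On orthogonally separable data, the growing neurons of each class eventually solve one linear system with nonnegative coefficients. Their directions, relative sizes and growth rate can be read from that system, and NC follows for any number of classes. It remains to be decided whether almost every multi-class shape sends each neuron either to a cone $\cC_k$ or to the region where it is inactive, which would be the first step toward random initialization.

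\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem{mixon} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
\bibitem{zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\bibitem{mzv} H.~Min, Z.~Zhu, and R.~Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. \emph{NeurIPS}, 2025. arXiv:2510.21078.
\bibitem{phuong} M.~Phuong and C.~H. Lampert. The inductive bias of ReLU networks on orthogonally separable data. \emph{ICLR}, 2021.
\bibitem{mmv} H.~Min, E.~Mallada, and R.~Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. \emph{ICLR}, 2024. arXiv:2307.12851.
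\bibitem{jt19} Z.~Ji and M.~Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019. arXiv:1810.02032.
\bibitem{lyuli} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020. arXiv:1906.05890.
\bibitem{englert} M.~Englert and R.~Lazi\'c. Adversarial reprogramming revisited. \emph{NeurIPS}, 2022. arXiv:2206.03466.
\bibitem{jt20} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020. arXiv:2006.06657.
\bibitem{lyu21} K.~Lyu, Z.~Li, R.~Wang, and S.~Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. \emph{NeurIPS}, 2021. arXiv:2110.13905.
\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
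\bibitem{du} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{boursier} E.~Boursier, L.~Pillaud-Vivien, and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.
\bibitem{wangma} M.~Wang and C.~Ma. Early stage convergence and global convergence of training mildly parameterized neural networks. \emph{NeurIPS}, 2022. arXiv:2206.02139.
\bibitem{maennel} H.~Maennel, O.~Bousquet, and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem{kumar} A.~Kumar and J.~Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. arXiv:2402.09226, 2024.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
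\bibitem{jtcolt} Z.~Ji and M.~Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.
\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 1957.
\end{thebibliography}

\appendix
\section{Additional Remarks and Related Works}\label{app:related}
\myparagraph{Transient dynamics} The NC statement, the multi-class attractors and the form of the semi-local condition are due to~\cite{mzv}. Conservation of balance is from~\cite{du}, and conservation of signs appears in~\cite{boursier}. For two classes, the one-way evolution of activations on such data is known~\cite{wangma,mmv}, the reduction to linear subnetworks is from~\cite{phuong}, and the absence of a restriction on the scale is from~\cite{englert}. Passing to the flow at zero output is the idea of~\cite{maennel}; see also~\cite{kumar}.

\myparagraph{Asymptotic dynamics} Tracking the component orthogonal to the max-margin direction goes back to~\cite{soudry,jt19} and is also the strategy of~\cite{mzv}. The arguments in~\cite{jt19,mzv} show that this component stops growing once it is large, which requires a spanning property of the support vectors. Step~3 only shows that it grows slowly. For this the convex-hull description of the margin, used for linear predictors in~\cite{jtcolt}, is enough, and by~\eqref{eq:labels} the same computation handles the output layer. The monotone ratio in Step~4 is a classical device of Perron--Frobenius theory~\cite{birkhoff}. Here it takes the place of a general theorem on directional convergence.

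\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Take $D=h=K$ and $\delta=1/(K-1)$, so that $\ip{\te_k}{\te_l}=-\delta$ for $k\ne l$. The inputs of class $l$ will be positive multiples of $\te_l$, so $\mu_s=1$ and $\mu_d=\delta$. For $l\ge3$, class $l$ is the single input $\te_l$. For $l\ge2$, neuron $l$ has shape $(\te_l,\te_l)$, which satisfies~\eqref{eq:printed} and lies in $\cC_l$. By Lemma~\ref{lem:trap}, it suffices to choose classes 1 and 2, and a shape $(w_0,v_0)$ for neuron 1 satisfying~\eqref{eq:printed} with $k=1$, so that neuron 1 meets $\cC_2$. We write $\alpha_l=\ip{\te_l}{w}$.

\begin{proof}[Proof of (a)]
Let class 1 be $\te_1$, and let class 2 consist of $N$ copies of $\te_2$. The condition on the data reads $K-1<2K-3$, which holds. Let $w_0=\te_1+\delta\te_2$. Then $\alpha_1>0$, $\alpha_2=0$, and $\alpha_l<0$ for $l\ge3$. The cosine between $w_0$ and $\te_1$ is $\sqrt{1-\delta^2}>1-\delta/2$. Obtain $v_0$ by rotating $w_0$ slightly toward $\te_2$. Then~\eqref{eq:printed} holds and $b:=b_2(v_0)>0$.

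Put $(w,v)=(w_1,v_1)/\epsilon$ and use the time $s=Nt/\beta$. In this time the bound $\|\theta'\|\le C\|\theta\|$ holds with $C$ independent of $N$. So on bounded $s$-intervals, as long as the $\xi_{i1}$ of class 2 equal $1$, \eqref{eq:flow} reads
\[
w'=b_2\te_2+O(N^{-1}+\epsilon^2),\qquad v'=\alpha_2\te_2+O(N^{-1}+\epsilon^2).
\]
Without the error terms, the solution is $w=w_0+b\sinh(s)\,\te_2$, $v=v_0+b(\cosh s-1)\,\te_2$. It has $\alpha_2'\ge b$. It also lies in $\cC_2$ at some time $S$, because $(\te_2,\te_2)$ is in this open cone.

Take $N$ large and $\epsilon$ small. The smooth vector field obtained by keeping neuron 1 active on class 2 has $\alpha_2'(0)>0$, so its trajectory solves GF for a short time. Extend it to a solution on $[0,\infty)$. This is possible because $-\partial\mathcal L$ is upper semicontinuous with nonempty compact convex values and linear growth~\cite[\S7]{filippov}. By Gr\"onwall's inequality, on $[0,S]$ and until $\alpha_2$ returns to zero, this solution is close to the explicit one and has $\alpha_2'\ge b/2$. So $\alpha_2$ does not return to zero, and neuron 1 lies in $\cC_2$ at time $S$.
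\end{proof}

\begin{proof}[Proof of (b)]
Now $\delta\le1/35$. Let class 1 consist of $16$ copies of $\te_1$, and class 2 of $15$ copies of $\frac43\te_2$. The condition on the data reads $\frac{16}9(K-1)<2K-3$, which holds. Let $w_0=3\te_1+\te_2$ and $v_0=\|w_0\|\te_1$. Initially $\alpha_1=3-\delta$, $\alpha_2=1-3\delta$, and $\alpha_l=-4\delta$ for $l\ge3$. Thus~\eqref{eq:printed} holds, since $16^2>15^2$ and $16(3-\delta)>40(1-3\delta)$. By Lemma~\ref{lem:small}, it suffices to show that $(w_0,v_0)\in\cR_2$.

Absorb $\beta$ into the time. While the $\alpha_l$ keep their initial signs, \eqref{eq:align} is the linear system
\[
\dot w=Mv,\qquad\dot v=Mw,\qquad M=16\,\te_1\te_1^\top+20\,\te_2\te_2^\top.
\]
We first follow the solution of this system. It stays in the plane spanned by $\te_1$ and $\te_2$, on which
\begin{equation}\label{eq:plane}
\ip{\te_l}{\cdot}=-\frac{\delta}{1-\delta}\,\ip{\te_1+\te_2}{\cdot}\qquad(l\ge3).
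\end{equation}
Let $\kappa\in(0,4\delta)$ solve $\kappa+5\delta\kappa^2=4\delta$. Then $g=\te_2-\kappa\te_1$ is an eigenvector of $M$ with eigenvalue $\lambda=20(1+\kappa\delta)$. The other eigenvalue in the plane is $36-\lambda\in(0,16)$. Since $\|w_0\|<4$,
\[
\ip{g}{w_0}>1-15\delta\ge20\delta>(\kappa+\delta)\|w_0\|=|\ip{g}{v_0}|.
\]
Hence $\alpha_2-\kappa\alpha_1=\ip{g}{w}=\ip{g}{w_0}\cosh\lambda t+\ip{g}{v_0}\sinh\lambda t$ is always positive and is $\asymp e^{\lambda t}$. So $w/\|w\|\to g/\|g\|$. As $\ip{\te_1}{g}<0$, the function $\alpha_1$ has a first zero $\tau$. On $[0,\tau]$ we have $\alpha_2>0$, and $\alpha_l<0$ for $l\ge3$ by~\eqref{eq:plane}. Every solution of~\eqref{eq:align} therefore agrees with the linear one up to time $\tau$.

At time $\tau$, the linear solution has $\ddot\alpha_1=\ip{M\te_1}{Mw}=-720\,\delta\alpha_2<0$. Since $\alpha_1>0$ before $\tau$, this excludes $\dot\alpha_1(\tau)=0$, so
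\[
\dot\alpha_1(\tau)=16\,b_1-20\,\delta b_2<0.
\]
Also $b_1+b_2>0$ at $\tau$, because this sum starts positive and has derivative $(1-\delta)(16\alpha_1+20\alpha_2)\ge0$. These two inequalities give $b_2>\max\{b_1,0\}$, and~\eqref{eq:plane} gives $b_l<0$ for $l\ge3$. Thus $\ip{e_2-e_l}{v}=(b_2-b_l)/\beta>0$ for all $l\ne2$.

Just after $\tau$, any solution of~\eqref{eq:align} has $\dot\alpha_1=\xi b_1-20\delta b_2$ with $\xi\in[0,16]$. This is negative at $\xi=0$ and at $\xi=16$, hence for all such $\xi$. So $\alpha_1$ becomes negative while the other strict inequalities persist, and the solution enters $\cC_2$.
\end{proof}

\end{document}
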